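\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title{A short proof of the variance formula for the\\ hierarchical test for interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pouget-Abadie et al.\ test for interference by comparing a completely
randomized arm with a cluster-based randomized arm. Their main theorem gives
the mean and variance of the difference between the two estimates when there is
no interference. We give a short, self-contained proof, in which this
difference is written as a sum of three uncorrelated random contrasts of fixed
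vectors. The proof determines the remainder term exactly. The remainder has the
order originally stated when the cluster size is bounded; otherwise that order
can fail, and we give the sharp bound. The same argument gives the exact bias
of the accompanying variance estimator, which is not always conservative.
\end{abstract}

\section{Introduction}

Most analyses of randomized experiments assume that a unit responds only to its
own treatment. This is the no-interference part of the stable unit treatment
value assumption, and it is in doubt whenever units interact through a network.
\citet{aronow2012} and \citet{athey2018} check it by randomization tests applied
after the experiment. \citet{pouget2019}, with the companion paper of
\citet{saveski2017}, build the check into the design. Clusters of units are
divided at random between two arms, treatment is randomized over units in one
arm and over clusters in the other, and the test statistic is the difference
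$\Delta$ between the two estimates of the treatment effect.

The test rests on Theorem~1 of \citet{pouget2019}, which gives the mean and
variance of $\Delta$ under the null hypothesis. Their proof, the only one we
know of, conditions on the arms and quotes the variance formula of
\citet{neyman1923} in each. It then finds the expectations of the six resulting
arm-level variances by expanding double sums of assignment indicators,
approximates three of them, and makes a separate calculation for the variance
of the conditional mean.

We also condition on the arms, but we first rewrite the statistic. The design
makes three random splits, and $\Delta$ is a sum of three differences of means,
one across each split, each involving a single fixed vector. One lemma then
handles all three terms. Neyman's formula is not needed, and neither are the
expansions over the assignment to arms, which are replaced by symmetry. The
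remainder is the difference between two weighted averages of the same two
numbers, and is bounded in one line. The argument takes about a page, including
proofs of the classical facts that it uses.

The ingredients are not new. The moments of a random contrast go back at least
to \citet{pitman1937}. Reducing two potential outcomes to one weighted average
is a standard device; see, for example,
\citet[Proposition~5.1]{chattopadhyay2024}. The symmetry argument is the
inheritance on the average of \citet{tukey1950}, and the between- and
within-cluster decomposition is applied to potential outcomes in split-plot
designs by \citet[Theorem~1]{zhao2016}. Our contribution is to combine them into
a short proof for this design. The exact formulas that result also correct two
statements of \citet{pouget2019}. These corrections, like our references to
their numbered results, concern the arXiv version.

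Section~\ref{sec:methodology} states two lemmas and describes the design.
Section~\ref{sec:theory} states the main theorem, compares it with the original,
and treats variance estimation. All proofs are in the appendix.

\section{Methodology}\label{sec:methodology}

\subsection{Random splits and random clusters}

For a vector $x$ and a set $A$ of indices, let $x_A$ be the restriction of $x$
to $A$ and let $\bar x_A$ be its mean. If $x$ has length $n\ge2$ and mean
$\bar x$, let $\sigma^2(x)=(n-1)^{-1}\sum_i(x_i-\bar x)^2$. If $n=1$, let
$\sigma^2(x)=0$.

\begin{lemma}\label{lem:split}
Split a fixed set $A$ uniformly at random into parts $A_t$ and $A_c$ of fixed
sizes $a,b\ge1$. For every fixed vector $x$, the contrast
$D(x)=\bar x_{A_t}-\bar x_{A_c}$ satisfies
\[
E\{D(x)\}=0,\qquad E\{D(x)^2\}=\left(\frac1a+\frac1b\right)\sigma^2(x_A).
\]
\end{lemma}

Now let $N=kM$ units be partitioned into clusters $\calC_1,\dots,\calC_M$ of
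common size $k\ge1$. For $x\in\mathbb R^N$, let $x^+\in\mathbb R^M$ be the vector
of cluster totals and $\tilde x=x^+/k$ the vector of cluster means. The between-
and within-cluster mean squares are
\[
B(x)=k\,\sigma^2(\tilde x),\qquad V(x)=\frac1M\sum_{j=1}^M\sigma^2(x_{\calC_j}).
\]
Deviations from a cluster mean sum to zero within that cluster, which gives the
analysis of variance identity
\begin{equation}\label{eq:anova}
\sigma^2(x)=\frac{(M-1)B(x)+(N-M)V(x)}{N-1}.
\end{equation}
On average, passing to a random set of clusters changes only the two weights.

\begin{lemma}\label{lem:sample}
Let $x$ be a fixed vector.
\begin{enumerate}
\item[(i)] If $A$ is a uniformly random set of indices of fixed size at least
two, then $E\{\sigma^2(x_A)\}=\sigma^2(x)$.
\item[(ii)] If $A$ is the union of a uniformly random set of $m$ clusters, and
$n=km\ge2$, then $E\{\sigma^2(x_A)\}$ equals
\begin{equation}\label{eq:Q}
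Q_m(x)=\frac{(m-1)B(x)+(n-m)V(x)}{n-1}.
\end{equation}
\end{enumerate}
\end{lemma}

\subsection{The hierarchical randomization strategy}

The design of \citet{pouget2019} consists of three uniformly random splits, all
into nonempty parts of fixed sizes. The first, denoted by $W$, sends $m_{cr}$
clusters to arm $cr$ and the other $m_{cbr}$ to arm $cbr$. The arms thus contain
$n_{cr}=km_{cr}$ and $n_{cbr}=km_{cbr}$ units. The second divides the units of
arm $cr$ into $n_{cr,t}$ treated and $n_{cr,c}$ control units. The third divides
the clusters of arm $cbr$ into $m_{cbr,t}$ treated and $m_{cbr,c}$ control
clusters. The last two splits are independent given $W$. With $Y$ the vector of
observed outcomes, and subscripts naming the group over which a mean is taken,
\[
\hat\tau_{cr}=\overline{Y}_{cr,t}-\overline{Y}_{cr,c},\qquad
\hat\tau_{cbr}=\frac1k\left(\overline{Y^+}_{cbr,t}-\overline{Y^+}_{cbr,c}\right),
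\qquad \Delta=\hat\tau_{cr}-\hat\tau_{cbr}.
\]

Under the stable unit treatment value assumption, there are fixed vectors
$Y(1),Y(0)\in\mathbb R^N$ such that unit $i$ has outcome $Y_i(1)$ if treated and
$Y_i(0)$ otherwise. Define
\[
d=Y(1)-Y(0),\qquad u=\frac{n_{cr,c}\,Y(1)+n_{cr,t}\,Y(0)}{n_{cr}}.
\]
Let $S_t,S_c,S_{tc}$ be the values of $\sigma^2$ at $Y(1),Y(0),d$, and let
$S_t^+,S_c^+,S_{tc}^+$ be its values at the corresponding vectors of cluster
totals. As in the proof of \citet{pouget2019}, $\sigma^2_{cr}$ and
$\sigma^2_{cbr}$ denote Neyman's expressions, formed from these population
variances and the sample sizes of the arms:
\[
\sigma^2_{cr}=\frac{S_t}{n_{cr,t}}+\frac{S_c}{n_{cr,c}}-\frac{S_{tc}}{n_{cr}},
\qquad
\sigma^2_{cbr}=\frac{1}{k^2}\left(\frac{S^+_t}{m_{cbr,t}}
+\frac{S^+_c}{m_{cbr,c}}-\frac{S^+_{tc}}{m_{cbr}}\right).
\]

\section{Theory}\label{sec:theory}

\subsection{The mean and variance under the null hypothesis}

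The main result is the following exact form of Theorem~1 of \citet{pouget2019}.
It places no restriction on the potential outcomes, the common cluster size or
the allocation proportions.

\begin{theorem}\label{thm:main}
Under the stable unit treatment value assumption, with clusters of equal size,
$E(\Delta)=0$ and
\begin{equation}\label{eq:main}
\var(\Delta)=\sigma^2_{cr}+\sigma^2_{cbr}+\frac{M}{n_{cr}n_{cbr}}S^+_{tc}+R,
\end{equation}
where
\begin{equation}\label{eq:R}
R=\left(\frac1{n_{cr,t}}+\frac1{n_{cr,c}}\right)
\frac{(k-1)\,m_{cbr}}{(n_{cr}-1)(N-1)}\,\{V(u)-B(u)\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:bound}
|R|\le\frac{(k-1)\,m_{cbr}}{(n_{cr}-1)(M-1)}\,\sigma^2_{cr}
\le\frac{\sigma^2_{cr}}{m_{cr}}
=k^3\,\frac{M^2}{n_{cr}N^2}\,\sigma^2_{cr},
\end{equation}
and the first inequality is an equality if $u$ is constant within each cluster.
\end{theorem}

The original statement is (\ref{eq:main}) with
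$R=O\{M^2\sigma^2_{cr}/(n_{cr}N^2)\}$, in an unspecified asymptotic regime. By
(\ref{eq:bound}), it holds with implied constant $k^3$, and so along every
sequence of experiments with bounded cluster size. It is false if the constant
is required to be independent of $k$. Indeed, take $m_{cr}=m_{cbr}$, and let
$Y(1)=Y(0)$ be constant within clusters but not overall. Then $\sigma^2_{cr}>0$,
and the case of equality gives
\[
|R|\ge\frac{k^2(k-1)}{2}\,\frac{M^2}{n_{cr}N^2}\,\sigma^2_{cr}.
\]
The order $k^3$ of the constant is therefore best possible. The original proof
uses the estimate $S_t^+=O(S_t/k)$, whereas $S_t^+$ can be of order $k^2S_t$. The
intended conclusion survives: by (\ref{eq:bound}), $R$ is negligible relative to
$\sigma^2_{cr}$ whenever arm $cr$ contains many clusters, whatever their size.

As in \citet{pouget2019}, Chebyshev's inequality now controls the type I error.
If $s>0$ and $s^2\ge\var(\Delta)$, then the test that rejects when
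$|\Delta|\ge\alpha^{-1/2}s$ has level at most $\alpha$.

\subsection{Variance estimators}

This subsection is not needed for Theorem~\ref{thm:main}. Suppose that
$n_{cr,t}$, $n_{cr,c}$, $m_{cbr,t}$ and $m_{cbr,c}$ are all at least two. Let
$\hat S_{cr,t},\hat S_{cr,c}$ be the sample variances of the observed outcomes
in the two groups of arm $cr$, and let $\hat S^+_{cbr,t},\hat S^+_{cbr,c}$ be
those of the observed cluster totals in the two groups of arm $cbr$.
\citet{pouget2019} estimate $\var(\Delta)$ by
$\hat\sigma^2=\hat\sigma^2_{cr}+\hat\sigma^2_{cbr}$, where
\[
\hat\sigma^2_{cr}=\frac{\hat S_{cr,t}}{n_{cr,t}}+\frac{\hat S_{cr,c}}{n_{cr,c}},
\qquad
\hat\sigma^2_{cbr}=\frac1{k^2}\left(\frac{\hat S^+_{cbr,t}}{m_{cbr,t}}
+\frac{\hat S^+_{cbr,c}}{m_{cbr,c}}\right).
\]

\begin{theorem}\label{thm:bias}
Under the assumptions of Theorem~\ref{thm:main},
\begin{equation}\label{eq:bias}
E(\hat\sigma^2)-\var(\Delta)=\frac{k-1}{k(n_{cr}-1)}\,\{V(d)-B(d)\}.
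\end{equation}
The estimator $\hat\sigma^2_{cr}+(M/m_{cr})\,\hat\sigma^2_{cbr}$ always has
expectation at least $\var(\Delta)$.
\end{theorem}

Theorem~2 of \citet{pouget2019} asserts that $E(\hat\sigma^2)\ge\var(\Delta)$,
with equality for a constant treatment effect. Formula (\ref{eq:bias}) proves the
equality. For $k\ge2$, however, it shows that the inequality holds if and only if
$V(d)\ge B(d)$. In the original proof, the coefficient
$M/(n_{cr}n_{cbr})-m_{cbr}/n_{cbr}^2$ of $S^+_{tc}$ is taken to be negative, but
it equals $1/(k^2m_{cr})$. The failure is an instance of a phenomenon described
by \citet{abadie2017}: when clusters are sampled and effects differ between them,
a variance estimator that ignores the clusters can be too small.

A small example can be checked by hand. Take six clusters of two units, put two
clusters in arm $cr$, and treat half of each arm. Let $Y_i(1)=1$ and $Y_i(0)=-1$
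in the first cluster, and let all other potential outcomes be zero. With
probability $2/3$ the first cluster is in arm $cbr$, and then $\Delta=-1/2$ and
$\hat\sigma^2=1/4$. Otherwise $\Delta=1$, and $\hat\sigma^2$ equals $1/2$ or $0$
with conditional probabilities $2/3$ and $1/3$. Thus $\var(\Delta)=1/2$ while
$E(\hat\sigma^2)=5/18$. This agrees with (\ref{eq:bias}), since $V(d)=0$ and
$B(d)=4/3$.

\appendix
\section{Proofs}

\subsection*{Proof of Lemma~\ref{lem:split}}

Let $n=a+b$ and $c=1/a+1/b$. Then $D(x)=\sum_{i\in A}w_ix_i$, where $w_i=1/a$ on
$A_t$ and $w_i=-1/b$ on $A_c$. The weights are exchangeable, with $\sum_iw_i=0$
and $\sum_iw_i^2=c$. Hence $E(w_i)=0$, $E(w_i^2)=c/n$, and
$E(w_iw_j)=-c/\{n(n-1)\}$ for $i\ne j$. So $D(x)$ has mean zero and second moment
$c\{\sum_ix_i^2-(\sum_ix_i)^2/n\}/(n-1)=c\,\sigma^2(x_A)$. \qed

\subsection*{Proof of Lemma~\ref{lem:sample}}

The variance $\sigma^2(x_A)$ is the average of $(x_i-x_j)^2/2$ over pairs of
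distinct indices in $A$. A uniform pair from a uniform subset is a uniform pair,
which proves (i). For (ii), apply (\ref{eq:anova}) to the $m$ chosen clusters.
Their within-cluster mean square has expectation $V(x)$, because all clusters
are equally likely to be chosen. Their between-cluster mean square has
expectation $B(x)$, by (i) applied to $\tilde x$, unless $m=1$, in which case
its weight is zero. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

Write $m,n,a,b$ for $m_{cr},n_{cr},n_{cr,t},n_{cr,c}$, let $c=1/a+1/b$, and let
$A$ be the set of units in arm $cr$. Let $D_W$, $D_{cr}$ and $D_{cbr}$ be the
contrasts across the three splits of the design. Since $Y(1)=u+(a/n)d$ and
$Y(0)=u-(b/n)d$, we have $\hat\tau_{cr}=D_{cr}(u)+\bar d_A$. The same identity for
the cluster means in the other arm reads
$\hat\tau_{cbr}=D_{cbr}(v)+\bar d_{A^c}$, where
$v=\{m_{cbr,c}\tilde Y(1)+m_{cbr,t}\tilde Y(0)\}/m_{cbr}$ and $A^c$ is the
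complement of $A$. As the clusters have equal size,
\[
\Delta=D_{cr}(u)-D_{cbr}(v)+D_W(\tilde d).
\]
By Lemma~\ref{lem:split}, the last term has mean zero. Given $W$, it is constant,
while the first two are independent with mean zero. Thus $E(\Delta)=0$ and the
three terms are uncorrelated. Apply Lemma~\ref{lem:split} to each, and average the
first over $W$ by Lemma~\ref{lem:sample}(ii) and the second by
Lemma~\ref{lem:sample}(i):
\begin{equation}\label{eq:exact}
\var(\Delta)=c\,Q_m(u)
+\left(\frac1{m_{cbr,t}}+\frac1{m_{cbr,c}}\right)\sigma^2(v)
+\left(\frac1{m_{cr}}+\frac1{m_{cbr}}\right)\sigma^2(\tilde d).
\end{equation}

It remains to put this in the notation of the theorem. The last term is
$MS^+_{tc}/(n_{cr}n_{cbr})$. For any quadratic form $q$, expanding both sides
shows that
\begin{equation}\label{eq:square}
c\,q(u)=\frac{q\{Y(1)\}}{a}+\frac{q\{Y(0)\}}{b}-\frac{q(d)}{n}.
\end{equation}
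Hence $c\,\sigma^2(u)=\sigma^2_{cr}$, and likewise the middle term of
(\ref{eq:exact}) is $\sigma^2_{cbr}$. This proves (\ref{eq:main}) with
$R=c\{Q_m(u)-\sigma^2(u)\}$. By (\ref{eq:anova}) and (\ref{eq:Q}), $\sigma^2(u)$
and $Q_m(u)$ are both weighted averages of $B(u)$ and $V(u)$. Their weights on
$B(u)$ differ by
\[
\frac{M-1}{N-1}-\frac{m-1}{n-1}=\frac{(k-1)(M-m)}{(n-1)(N-1)},
\]
which gives (\ref{eq:R}).

If $k=1$, both sides of the first inequality in (\ref{eq:bound}) vanish. If
$k\ge2$, then $N-M\ge M-1$, and that inequality follows from
\[
(M-1)\,|V(u)-B(u)|\le(M-1)B(u)+(N-M)V(u)=(N-1)\,\sigma^2(u),
\]
with equality when $V(u)=0$. The second inequality holds because
$m_{cbr}\le M-1$ and $(k-1)m\le n-1$. \qed

\subsection*{Proof of Theorem~\ref{thm:bias}}

Keep the notation of the previous proof. Given $W$, each of the four groups is a
uniform subset of the units or clusters of its arm. Lemma~\ref{lem:sample},
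applied first within the arms and then to $W$, and (\ref{eq:square}) give
\begin{align*}
E(\hat\sigma^2_{cr})&=\frac{Q_m\{Y(1)\}}{a}+\frac{Q_m\{Y(0)\}}{b}
=c\,Q_m(u)+\frac{Q_m(d)}{n},\\
E(\hat\sigma^2_{cbr})&=\frac1{k^2}\left(\frac{S_t^+}{m_{cbr,t}}
+\frac{S_c^+}{m_{cbr,c}}\right)
=\sigma^2_{cbr}+\frac{\sigma^2(\tilde d)}{m_{cbr}}.
\end{align*}
Subtracting (\ref{eq:exact}) from their sum leaves
\[
E(\hat\sigma^2)-\var(\Delta)=\frac{Q_m(d)}{n}-\frac{\sigma^2(\tilde d)}{m}
=\frac{Q_m(d)-B(d)}{n}=\frac{n-m}{n(n-1)}\,\{V(d)-B(d)\},
\]
which is (\ref{eq:bias}). Finally, $Q_m(d)\ge0$, and $\sigma^2_{cbr}\ge0$ because
it is the middle term of (\ref{eq:exact}). Therefore
$\var(\Delta)-E(\hat\sigma^2)\le\sigma^2(\tilde d)/m
\le(m_{cbr}/m)\,E(\hat\sigma^2_{cbr})$, which is the last assertion. \qed

\end{document}
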